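# SHARP LOWER BOUNDS FOR DUAL QUATERNION REGRESSION OF SCREW MOTIONS UNDER POSE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Chen and Li proposed to recover a unit dual quaternion from noisy observations of its first $m$ powers by least squares. We determine how accurately this problem can be solved under independent pose noise, consisting of von Mises–Fisher rotation errors and Gaussian translation errors. Suppose that the motion both rotates and advances along its axis. If rotation noise is present, the error of the global least squares solution grows like $\sqrt m$, and no deterministic reweighting of the residuals is consistent. If both the moving and the reference frame have rotation noise, no estimator is consistent over all such motions. When translation noise is also present, we compute the resulting error floor exactly in the small noise limit. For motions whose axis meets the unit ball and whose advance per step is bounded, we find the minimax risk up to absolute constants, for every $m$ and all noise levels in a fixed range. An explicit algorithm attains it.

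**Key words:** *dual quaternion regression, screw motion, least squares, inconsistency, minimax lower bound*

**Mathematics Subject Classification:** *62C20, 62F12, 70B10, 90C30*

## 1 Introduction

Unit quaternions encode rotations of space, and Clifford's dual quaternions extend this encoding to rigid motions [4]. A dual quaternion $\breve q=q+\epsilon q'$, with $\epsilon^2=0$, is a point of $\mathbb R^8$ with squared norm $\|\breve q\|^2=|q|^2+|q'|^2$. Rigid motions correspond to the set
$$\Omega=\{q+\epsilon q' : |q|=1,\ \langle q,q'\rangle=0\}.$$
Every rigid motion is a screw: a rotation about an axis combined with an advance along it. The powers $\breve q^k$ repeat this screw and underlie screw linear interpolation [10]. We call a screw *proper* if neither its rotation nor its advance is trivial.

Li, Chen and Li [11] developed a projection onto $\Omega$ and a proximal linearized algorithm based on it. The projection was studied further in [12]. One application in [11] is to estimate $\breve q$ from noisy unit dual quaternions $\breve p_k\approx\breve p_0\breve q^k$. With $\breve p_0=1$, as in their experiment, the proposed model is
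$$\min_{\breve x\in\Omega}\ f(\breve x):=\frac12\sum_{k=1}^m\|\breve p_k-\breve x^k\|^2. \tag{1.1}$$
They obtained a good fit for one proper screw with $m=16$. This leaves open how accurate (1.1) is, and how much better any method could be.

The law of the regression noise is not specified in [11]. We use multiplicative pose noise, as is common in robotics [1]:
$$\breve p_k=(1+\epsilon\xi_k)\,a_k\,\breve q^k\,b_k,\qquad k=1,2,\dots \tag{1.2}$$
All noise variables are independent, and $\xi_k\sim\mathcal N(0,\tau^2I_3)$. The unit quaternions $a_k$ and $b_k$ have von Mises–Fisher densities proportional to $\exp(4\operatorname{Re}a/\alpha^2)$ and $\exp(4\operatorname{Re}b/\beta^2)$. Level zero means that the factor equals $1$. Small values of $\alpha$ and $\beta$ are approximately the angular standard deviations per axis, in radians. Throughout, $0\le\alpha,\beta\le1/2$ and $\tau\ge0$.

When $\alpha=0$, the orientation is multiplied by a random rotation and a Gaussian vector is added to the position. The hand-eye experiments of [11] perturb poses in this manner. The factor $a_k$ appears when $\breve p_k$ is the relative pose of two bodies that are both measured in this way. We put
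$$\sigma^2=\frac{\alpha^2\beta^2}{\alpha^2+\beta^2},\qquad\text{with }\sigma=0\text{ if }\alpha\beta=0 .$$

Related work comes from kinematics and from statistics. Woltring et al. [18], Teu and Kim [15] and Page et al. [13] studied the estimation of screw axes from noisy measurements. Brookshire and Teller [2] derived a Cramér–Rao bound for dual quaternion sensor calibration. Fletcher [5] developed least squares geodesic regression, and Busam, Birdal and Navab [3] filtered camera poses by local regression on dual quaternions. Hanik and von Tycowicz [7] treated existence, uniqueness and convergence for bi-invariant regression on Lie groups. We know of no earlier consistency theorem or minimax bound for (1.2).

In statistics, Kakutani [9], Shepp [14] and Wu [19] showed that infinitely many observations may fail to separate two parameters. We show that this happens for proper screws, although the trajectories in question do not approach each other. We also use uniform bounds on random trigonometric sums, as in Hannan's work on frequency estimation [8], and the classical inequalities of Le Cam and van Trees.

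This paper contains three groups of results. First, let $\breve q$ be proper and $\alpha+\beta>0$. Then the error of the global solution of (1.1) diverges at the rate $\sqrt m$, with an explicit limit law (Theorem 3.2). Deterministic reweighting cannot make even a stationary point consistent (Theorem 3.3).

Second, let $\alpha,\beta,\tau>0$. Then proper screws that differ only in the position of their axis generate equivalent laws for the whole infinite sequence (Theorem 4.2). Thus every estimator has an error floor, whose exact small noise constant is given in Theorem 4.3.

Finally, consider motions whose axis meets the unit ball and whose advance per step is at most $2H$. For $H,\tau\le1$, the minimax mean squared error is, up to absolute constants,
$$\frac{\alpha^2+\beta^2+\tau^2}{m}+\sigma(\sigma+\tau)H \tag{1.3}$$
(Theorem 5.1). So with one noisy frame, the error $\sqrt m$ of (1.1) can be improved to $1/\sqrt m$ and no further. With two noisy frames and $H>0$, it can be improved only to a constant.

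Section 2 collects facts on screws and on the noise. Section 3 analyzes least squares, Section 4 establishes the error floor, and Section 5 proves (1.3). Section 6 concludes.

## 2 Preliminary on Screw Motions and Pose Noise

We identify pure quaternions with $\mathbb R^3$. A unit quaternion $x$ acts by the rotation $R_xy=xy\bar x$, and $\|R_x-R_{\tilde x}\|\le2|x-\tilde x|$. For a unit pure quaternion $n$, let $n^\perp$ be the plane of pure quaternions orthogonal to $n$. Let $\Pi_n$ be the orthogonal projection of $\mathbb R^4$ onto this plane.

Every $\breve q\in\Omega$ has *screw coordinates* $(\varphi,n,h,v)$:
$$q=e^{\varphi n}=\cos\varphi+n\sin\varphi,\qquad q'=h\,nq+v,\qquad \varphi\in[0,\pi],\ h\in\mathbb R,\ v\in n^\perp .$$
For $0<\varphi<\pi$ they are unique and depend smoothly on $\breve q$. The motion then rotates by $2\varphi$ about an axis at distance $|v|/\sin\varphi$ from the origin, and advances by $2h$. For $q=\pm1$ we choose $n$ so that $v=0$. The screw is proper if $0<\varphi<\pi$ and $h\ne0$.

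The following form of the power formula is standard.

**Lemma 2.1.** *Let $s_k=\sin k\varphi/\sin\varphi$, extended by continuity. Then*
$$\breve q^k=q^k+\epsilon(kh\,nq^k+s_kv)=(1+\epsilon t_k)q^k,\qquad t_k=kh\,n+s_kq^kv .$$
*Moreover, $|t_k|^2=k^2h^2+s_k^2|v|^2$ and $t_{k+1}-t_k=R_q^kt_1$.*

*Proof.* The dual part of $\breve q^k$ is $\sum_{j=0}^{k-1}q^jq'q^{k-1-j}$. Now use $nq=qn$, $vq=\bar qv$ and $\sum_{j=0}^{k-1}q^{2j-k+1}=s_k$. The last two identities follow from $q^kv\in n^\perp$ and $\breve q^{k+1}=\breve q^k\breve q$. □

Writing $\breve p_k=(1+\epsilon y_k)p_k$, we can restate (1.2) as
$$p_k=a_kq^kb_k,\qquad y_k=R_{a_k}t_k+\xi_k,\qquad p_k'=a_k(kh\,nq^k+s_kv)b_k+\xi_kp_k. \tag{2.1}$$
The law of $a=a_k$ is invariant under $a\mapsto\bar a$ and under $a\mapsto ga\bar g$ for unit $g$. Hence $\mathbb Ea=\rho_\alpha$ is real and $\mathbb ER_a=\lambda_\alpha I$. We write $\vec a$ for the pure part of $a$, and $\mathrm{KL}$ for the Kullback–Leibler divergence.

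**Lemma 2.2.** *We have*
$$1-\tfrac38\alpha^2\le\rho_\alpha\le1,\qquad \mathbb E\,\vec a\vec a^\top=\tfrac14\rho_\alpha\alpha^2I,\qquad \lambda_\alpha=1-\rho_\alpha\alpha^2,\qquad \mathbb E|a-1|^j\le C_j\alpha^j\quad(j\ge1).$$
*If $\alpha>0$ and $|g|=1$, the laws of $ag$ and $ga$ have divergence at most $2|g-1|^2/\alpha^2$ from the law of $a$.*

*Proof.* Assume $\alpha>0$ and put $\kappa=4/\alpha^2$. The variable $1-\operatorname{Re}a=|a-1|^2/2$ has density proportional to $e^{-\kappa z}\sqrt{z(2-z)}$ on $[0,2]$. This is a nonincreasing function times the Gamma density of shape $3/2$ and rate $\kappa$. The variable is therefore stochastically dominated by that Gamma law, which gives the first and fourth claims.

For a unit pure $l$, integration by parts along the flow $a\mapsto e^{sl}a$ gives $\kappa\,\mathbb E\langle a,l\rangle^2=\rho_\alpha$. This is the second claim. The third follows from $\operatorname{tr}R_a=3-4|\vec a|^2$. Finally, both divergences equal $\kappa\rho_\alpha(1-\operatorname{Re}g)=2\rho_\alpha|g-1|^2/\alpha^2$. □

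Put $\rho=\rho_\alpha\rho_\beta$ and $\gamma^2=(1-\lambda_\alpha\lambda_\beta)/4$. The pure part of $ab$ is isotropic, with covariance $\gamma^2I$ by the same trace identity. Note that $\gamma>0$ when $\alpha+\beta>0$.

For $g=nq^k$, the product $agb=(a\,gb\bar g)g$ has the law of $abg$. Right multiplication by $g$ rotates each of the planes $\operatorname{span}(1,n)$ and $n^\perp$. Consequently,
$$\Pi_n(a_k\,nq^k\,b_k)\ \text{ has the law of }\ \Pi_n(ab)\ \text{ for every }k. \tag{2.2}$$

## 3 Divergence of the Least Squares Estimate

In this section $\breve q$ is proper and $\alpha+\beta>0$. Constants $c,C>0$ may depend on $\breve q$ and on the noise levels. Sums run over $1\le k\le m$. Problem (1.1) has a global solution, because $\Omega$ is closed and the term $k=1$ is coercive.

Let $(\theta,l,d,u)$ be the screw coordinates of a candidate $\breve x$. For fixed $(\theta,l)$, Lemma 2.1 makes (1.1) a linear least squares problem in $(d,u)$. Define
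$$N=\sum k^2,\quad S=\sum\sin^2k\theta,\quad A=\sum k\langle p_k',le^{k\theta l}\rangle,\quad B=\Pi_l\sum p_k'\sin k\theta .$$
The solution of this problem is
$$d=A/N,\qquad u=B\sin\theta/S. \tag{3.1}$$
Its dual residual sum of squares is $\sum|p_k'|^2-\Gamma(\theta,l)$, where $\Gamma=A^2/N+|B|^2/S$. For $\theta\in\{0,\pi\}$, both $u$ and $|B|^2/S$ are read as zero. The real parts contribute between $0$ and $4m$ to $2f$. Hence every global solution satisfies (3.1) and
$$\Gamma(\theta,l)\ge\Gamma(\varphi,n)-4m. \tag{3.2}$$

To separate signal from noise, write $p_k'=\rho hk\,nq^k+Z_k$.

**Lemma 3.1.** *Let $U$ be the supremum of $m^{-j}|\sum k^jZ_k\cos k\theta|$ and $m^{-j}|\sum k^jZ_k\sin k\theta|$ over $\theta\in[0,\pi]$ and $j\in\{0,1,2\}$. Then $U=O_P(m^{3/2}\sqrt{\log m})$.*

*Proof.* By (2.1), the means $\mathbb EZ_k=\rho s_kv$ contribute $O(m)$. The centered variables are independent, with norms at most $Ck+|\xi_k|$. So each centered sum, multiplied by $m^{-j}$, is sub-Gaussian with scale $O(m^{3/2})$. A union bound proves the claim on a grid of mesh $m^{-2}$. The derivatives in $\theta$ are at most $m\sum|Z_k|=O_P(m^3)$, which extends it to all $\theta$. □

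**Theorem 3.2.** *Let $\breve q$ be proper and $\alpha+\beta>0$. Let $\breve x_m$ be any measurable choice of global solution of (1.1). Then its real part converges to $q$ in probability, but*
$$\frac{\|\breve x_m-\breve q\|^2}{m}\ \longrightarrow\ \frac{1-\lambda_\alpha\lambda_\beta}{6}\,h^2\sin^2\varphi\cdot\chi^2_2\qquad\text{in distribution.}$$
*In particular, $\|\breve x_m-\breve q\|\to\infty$ in probability.*

*Proof.* Put $\Delta=\theta-\varphi$, $\zeta=|l-n|^2/4$ and $D=m|\Delta|+|l-n|$. Let
$$W(z)=\sum k^2\cos kz,\qquad T=\sum k\sin k\theta\cos k\varphi=\tfrac12\sum k\big(\sin k\Delta+\sin k(\theta+\varphi)\big).$$
Direct expansion gives $|\Pi_ln|^2=4\zeta(1-\zeta)$ and
$$A=\rho h\big[(1-\zeta)W(\Delta)-\zeta W(\theta+\varphi)\big]+A_1,\qquad B=\rho hT\,\Pi_ln+B_1. \tag{3.3}$$
Here $A_1$ and $B_1$ are defined like $A$ and $B$, with $Z_k$ in place of $p_k'$. By the definition of $U$,
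$$\begin{aligned}|A_1|&\le CmU, &\quad |A_1(\theta,l)-A_1(\varphi,n)|&\le CmUD,\\ |B_1|&\le U, & |B_1(\theta,l)-B_1(\varphi,n)|&\le CUD.\end{aligned} \tag{3.4}$$
Summation by parts gives
$$\Big|\sum k^je^{\mathrm ikz}\Big|\le Cm^j/|z|,\qquad 0<|z|\le\pi,\quad j=0,1,2. \tag{3.5}$$
Let $\varphi_*=\min\{\varphi,\pi-\varphi\}$ and $\theta_*=\min\{\theta,\pi-\theta\}$. The angle $\theta+\varphi$ stays at distance at least $\varphi_*$ from $2\pi\mathbb Z$. So the sums (3.5) at that angle are $O(m^j)$.

*Step 1: the solution has $D=o_P(1)$.* By (3.2)–(3.4), the solution satisfies
$$\Gamma(\theta,l)\ge(\rho h)^2N(1-o_P(1)). \tag{3.6}$$

For $m\ge2$ we have $S\ge cm\min\{1,m^2\theta_*^2\}$. To see this, use $\sin k\theta_*\ge2k\theta_*/\pi$ if $\theta_*\le\pi/(2m)$, and $2S\ge m-1/\sin\theta_*$ otherwise. For fixed $l$, the function $B_1$ vanishes at $\theta=0,\pi$ and has derivative at most $mU$. Hence $|B_1|^2/S\le CU^2/m=o_P(m^3)$ uniformly.

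On the region $|\Delta|\ge\varphi_*/2$, (3.5) gives $W(\Delta)=O(m^2)$, $T=O(m)$ and $dT/d\theta=O(m^2)$. Since $T$ also vanishes at $\theta=0,\pi$, we get $T^2/S=O(m)$. Thus $\Gamma=o_P(m^3)$ on this region, and (3.6) excludes it with probability tending to one.

On the remaining region, $S=m/2+O(1)$ and $|T|\le m^2/4+O(m)$. Therefore, uniformly,
$$\frac{\Gamma}{(\rho h)^2N}\le(1-\zeta)^2\frac{W(\Delta)^2}{N^2}+\frac32\zeta(1-\zeta)+o_P(1)\le1-\frac\zeta2+o_P(1).$$
By (3.6), $\zeta\to0$ and $|W(\Delta)|/N\to1$ in probability. Then (3.5) shows that $m\Delta$ is bounded in probability. Locally uniformly in $z$, the ratio $W(z/m)/N$ tends to $3\int_0^1s^2\cos(zs)\,ds$, whose modulus is less than $1$ for $z\neq0$. Hence $m\Delta\to0$ in probability.

*Step 2: the solution has $D=O_P(\sqrt{\log m/m})$.* For small $D$ and large $m$, the bracket in (3.3) lies between $N/2$ and $N(1-cD^2)$. Also $|T|\le C(m^2D+m)$ and $|\Pi_ln|\le D$. With probability tending to one, (3.4) now gives
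$$\frac{A(\theta,l)^2-A(\varphi,n)^2}{N}\le-cm^3D^2+CmUD,\qquad \frac{|B(\theta,l)|^2}{S}\le C\Big(m^3D^4+mD^2+\frac{U^2}{m}\Big).$$
We insert these bounds into (3.2) and absorb $m^3D^4+mD^2$ by Step 1. This yields $m^3D^2\le C(mUD+U^2/m+m)$, and the claim follows from Lemma 3.1.

*Step 3: the limit law.* By Step 2, (3.3) and (3.4), we have $B(\theta,l)=B(\varphi,n)+O_P(m\log m)$. By (2.1),
$$B(\varphi,n)=h\sum k\sin(k\varphi)\,\Pi_n(a_k\,nq^k\,b_k)+O_P(m).$$
By (2.2), the projected vectors are independent, identically distributed, bounded and centered, with covariance $\gamma^2I_2$ on $n^\perp$. Since $\sum k^2\sin^2k\varphi\sim m^3/6$, Lindeberg's theorem shows that $m^{-3/2}B$ converges in law to $\mathcal N(0,\frac16\gamma^2h^2I_2)$.

By (3.1), $d\to\rho h$ in probability, and $u/\sqrt m$ converges in law to $\mathcal N(0,\frac23\gamma^2h^2\sin^2\varphi\,I_2)$. The dual part of $\breve x_m$ is $d\,le^{\theta l}+u$, and the theorem follows. □

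One might try to repair (1.1) with weights, or hope that a local method finds a better point than the global solution. Consider
$$f_w(\breve x)=\frac12\sum\Big(\mu_k|p_k-x^k|^2+w_k|p_k'-(\breve x^k)'|^2\Big).$$
The weights $\mu_k,w_k\ge0$ are deterministic, and not all $w_k$ vanish. They may depend on $m$, on the noise levels and even on $\breve q$. Varying $d$ keeps $\breve x$ in $\Omega$, so every stationary point satisfies
$$d\sum w_kk^2=\sum w_kk\langle p_k',le^{k\theta l}\rangle. \tag{3.7}$$

The regression iteration of [11, Section 5.2] projects a step along $-g_R$ onto $\Omega$, where
$$\langle g_R(\breve x),\breve z\rangle=-\sum k\langle\breve p_k-\breve x^k,\breve x^{k-1}\breve z\rangle .$$
At a fixed point, $g_R$ is orthogonal to the tangent vector $\breve z=\epsilon lx$. So these fixed points satisfy (3.7) with $w_k=1$.

**Theorem 3.3.** *Let $\breve q$ be proper and $\alpha+\beta>0$. There are $r,c>0$ such that, for every $m$ and all weights as above, with probability at least $c$ no $\breve x\in\Omega$ with $\|\breve x-\breve q\|\le r$ satisfies (3.7). For $w_k=1$, this probability is $1-O(1/m)$.*

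*Proof.* Put $\nu_k=w_kk^2/\sum_jw_jj^2$ and $Y_k=\operatorname{sign}(h)\,p_k'/k$. Then $\mathbb E|Y_k|^2\le C$. Let $\rho_*=\mathbb E|(I-\Pi_n)(ab)|$. We have $\rho\le\rho_*<1$, because $\gamma>0$. By (2.1) and (2.2),
$$\mathbb E\langle Y_k,nq^k\rangle=\rho|h|,\qquad \mathbb E|(I-\Pi_n)Y_k|\le\rho_*|h|+C/k .$$
Set $X_k=\langle Y_k,nq^k\rangle$ for $k\le K$, and $X_k=|(I-\Pi_n)Y_k|$ for $k>K$. Put $c_1=(1-\rho_*)|h|/6$. Fix $K$ so large that $\mathbb EX_k\le|h|-3c_1$ for all $k$.

Let $\|\breve x-\breve q\|\le r$ with $r$ small. The screw coordinates of the two points differ by $O(r)$, and so
$$\langle Y_k,le^{k\theta l}\rangle\le X_k+CKr|Y_k|\qquad\text{for all }k.$$
For $k>K$ this holds because the left side is at most $|(I-\Pi_l)Y_k|$. Hence (3.7) implies
$$|h|-Cr\le\Xi:=\sum\nu_k(X_k+CKr|Y_k|).$$

The variable $\Xi$ does not depend on $\breve x$. Fix $r$ so small that $Cr\le c_1$ and $CKr\sup_k\mathbb E|Y_k|\le c_1$. A solution in the ball then forces $\Xi\ge\mathbb E\Xi+c_1$. By Cantelli's inequality, this event has probability at most $\operatorname{Var}\Xi/(\operatorname{Var}\Xi+c_1^2)$. Finally, $\operatorname{Var}\Xi\le C\sum\nu_k^2$. This is bounded for all weights and is $O(1/m)$ for $w_k=1$. □

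## 4 An Error Floor for All Estimators

Moving the axis of a proper screw changes $t_k$ by a bounded vector, while $|t_k|$ grows linearly. Up to an error $O(1/k)$, a rotation through an angle $O(1/k)$ produces the same change. When both frames are noisy, this rotation can be absorbed into $a_k$, and its effect on the orientation can be cancelled by $b_k$.

To make this precise, fix a unit quaternion $x$. Let $P_t$ be the law of $(axb,\ R_at+\xi)$.

**Lemma 4.1.** *For all $t,\tilde t\in\mathbb R^3$ and every unit quaternion $g$, with the convention $0/0=0$,*
$$\mathrm{KL}(P_{\tilde t}\,\|\,P_t)\le\frac{2|g-1|^2}{\sigma^2}+\frac{|\tilde t-R_gt|^2}{2\tau^2}. \tag{4.1}$$
*In particular, for nonzero $t$ and $\tilde t$,*
$$\mathrm{KL}(P_{\tilde t}\,\|\,P_t)\le\frac2{\sigma^2}\left|\frac{\tilde t}{|\tilde t|}-\frac t{|t|}\right|^2+\frac{(|\tilde t|-|t|)^2}{2\tau^2}. \tag{4.2}$$

*Proof.* The observation generated by $\tilde t$ with noise $(a,b,\xi)$ equals the one generated by $t$ with noise
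$$\big(ag,\ \ \bar x\bar gx\,b,\ \ \xi+R_a(\tilde t-R_gt)\big).$$
Apply the chain rule, Lemma 2.2 and the formula for a Gaussian shift. Since $\alpha^{-2}+\beta^{-2}=\sigma^{-2}$, this triple has divergence at most the right side of (4.1) from $(a,b,\xi)$. Applying the same map to both triples cannot increase the divergence.

For (4.2), let $\chi\in[0,\pi]$ be the angle between $t$ and $\tilde t$, and let $g$ be a shortest rotation between their directions. Then $|g-1|=2\sin(\chi/4)\le2\sin(\chi/2)$, and the last quantity is the distance between the two directions. □

Let $\mathbb P_{\breve q}$ denote the law of the infinite sequence (1.2). The next theorem identifies exactly which motions this sequence can distinguish.

**Theorem 4.2.** *Let $\alpha,\beta,\tau>0$. The laws of two distinct points of $\Omega$ are mutually absolutely continuous if both points are proper and have the same $(\varphi,n,h)$. Otherwise the laws are mutually singular. Consequently, among the proper screws with given $(\varphi,n,h)$, any sequence of estimators is consistent for at most one $v$.*

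*Proof.* The strong law of large numbers gives, almost surely,
$$\frac1m\sum_{k\le m}\bar p_kp_{k+1}\to\rho^2q,\qquad \frac1m\sum_{k\le m}\frac{y_k}k\to\lambda_\alpha hn. \tag{4.3}$$
For the first limit, even and odd $k$ are treated separately. Thus the data determine $q$ and $hn$, and these determine $\breve q$ if $q=\pm1$. If $q\ne\pm1$ and $h=0$, then
$$\frac1m\sum_{k\le m}s_k\bar q^ky_k\to\frac{\lambda_\alpha v}{2\sin^2\varphi}\qquad\text{almost surely},$$
so $v$ is determined too. This proves all the singular cases.

Now take proper screws that differ only in $v$ and $\tilde v$. By Lemma 2.1, the directions of $t_k$ and $\tilde t_k$ differ by $O(1/k)$. Moreover,
$$\big||\tilde t_k|-|t_k|\big|=\frac{s_k^2\,\big||\tilde v|^2-|v|^2\big|}{|\tilde t_k|+|t_k|}=O(1/k).$$
By (4.2), the divergences between the $k$th observations are $O(k^{-2})$. Each observation has a positive density on $S^3\times\mathbb R^3$.

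Kakutani's theorem [9] states that products of pairwise equivalent laws are equivalent if the squared Hellinger distances are summable. These squared distances are bounded by the divergences, so equivalence follows. The last assertion holds because equivalent laws give the same limits in probability. □

We next determine the size of the floor. For $\Theta\subset\Omega$ and $1\le m\le\infty$, define the minimax risk
$$\mathcal R_m(\Theta)=\inf_{\breve e}\ \sup_{\breve x\in\Theta}\ \mathbb E_{\breve x}\|\breve e-\breve x\|^2 .$$
Here $\breve e$ ranges over measurable $\mathbb R^8$-valued functions of the first $m$ observations. Clearly $\mathcal R_m\ge\mathcal R_\infty$. For a proper screw and $\alpha,\beta,\tau>0$, define the convergent series
$$J_1=\sum_{k=1}^\infty\frac{s_k^2}{\tau^2+\sigma^2|t_k|^2},\qquad J_2=\sum_{k=1}^\infty\frac{s_k^2+\sigma^2\tau^{-2}s_k^4|v|^2}{\tau^2+\sigma^2|t_k|^2}.$$

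**Theorem 4.3.** *Let $\breve q$ be proper and $\alpha,\beta,\tau>0$. Let $\mathbb B_r=\{\breve x\in\Omega:\|\breve x-\breve q\|\le r\}$, and let $\mathcal R^\delta_\infty$ be the minimax risk at the noise levels $(\delta\alpha,\delta\beta,\delta\tau)$. Then*
$$\lim_{r\to0}\liminf_{\delta\to0}\frac{\mathcal R_\infty^\delta(\mathbb B_r)}{\delta^2}=\lim_{r\to0}\limsup_{\delta\to0}\frac{\mathcal R_\infty^\delta(\mathbb B_r)}{\delta^2}=\frac1{J_1}+\frac1{J_2}.$$

*Proof.* Put $V(t)=\tau^2I+\sigma^2(|t|^2I-tt^\top)$, so that
$$V(t)^{-1}=\frac{I+\sigma^2\tau^{-2}tt^\top}{\tau^2+\sigma^2|t|^2}.$$
Let $L_k:n^\perp\to\mathbb R^3$ be the map $L_ku=s_kq^ku$. We have $L_k^\top L_k=s_k^2I$ and $L_k^\top t_k=s_k^2v$. Hence the matrix
$$J(v)=\sum_{k\ge1}L_k^\top V(t_k)^{-1}L_k$$
has eigenvalues $J_1$ and $J_2$. The series converges locally uniformly in $v$, so $J$ is continuous.

*Lower bound.* The density $f_t$ of $P_t$ is a Gaussian mixture over the compact variable $a$. It is positive and smooth in $t$, and differentiation under the integral is valid. The divergence in (4.1) is the integral of the nonnegative function $f_{\tilde t}\log(f_{\tilde t}/f_t)-f_{\tilde t}+f_t$.

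Take $\tilde t=t+sz$ and $g=e^{s\omega/2}$ in (4.1), divide by $s^2/2$, and let $s\to0$. By Fatou's lemma, the Fisher information in the direction $z$ is at most
$$\delta^{-2}\min_{\omega\in\mathbb R^3}\left(\frac{|\omega|^2}{\sigma^2}+\frac{|z-\omega\times t|^2}{\tau^2}\right)=\delta^{-2}z^\top V(t)^{-1}z .$$
So in the family $(\varphi,n,h,u)$ with $u\in n^\perp$, the information matrix of $m$ observations satisfies $\mathcal I_m(u)\preceq\delta^{-2}J(u)$. Distances in this family equal distances between the vectors $u$.

Choose a smooth prior density $\psi$ supported in $|u-v|\le r$, with finite information matrix $\mathcal I_\psi$. The van Trees inequality [17, 6] bounds the Bayes error matrix of any estimator of $u$ from below by $(\int\mathcal I_m\psi+\mathcal I_\psi)^{-1}$. Posterior means converge in $L^2$ as $m\to\infty$, so the bound passes to the infinite sequence:
$$\mathcal R^\delta_\infty(\mathbb B_r)\ge\delta^2\operatorname{tr}\Big(\int J(u)\psi(u)\,du+\delta^2\mathcal I_\psi\Big)^{-1}.$$
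Letting $\delta\to0$ and then $r\to0$ proves the lower bound.

*Upper bound.* Let the true point $\breve x\in\mathbb B_r$ have coordinates $(\theta,l,d,u)$, with $r$ small. In this part, $t_k$ and $L_k$ refer to $\breve x$. By (4.3), the data determine $(\theta,l,d)$ almost surely. Put $c_a=\beta^2/(\alpha^2+\beta^2)$, $c_b=1-c_a$, and
$$z_k=\frac{c_a}{\lambda_{\delta\alpha}}\,y_k+\frac{c_b}{\lambda_{\delta\beta}}\,R_x^kR_{p_k}^\top y_k .$$
The quaternion $\tilde b_k=x^kb_k\bar x^k$ has the law of $b_k$, and
$$R_x^kR_{p_k}^\top y_k=R_{\tilde b_k}^\top(t_k+R_{a_k}^\top\xi_k).$$
Therefore $\mathbb Ez_k=t_k=kd\,l+L_ku$.

Fix an integer $K$. We have $R_at=t+2\vec a\times t+O(|a-1|^2|t|)$. Let $\omega_k$ be the pure part of $2(c_aa_k-c_b\tilde b_k)$. By Lemma 2.2,
$$z_k-t_k=\omega_k\times t_k+\xi_k+O_{L^2}(\delta^2),$$
uniformly for $k\le K$ and $\breve x\in\mathbb B_r$. Since $c_a^2\alpha^2+c_b^2\beta^2=\sigma^2$, it follows that $\operatorname{Cov}z_k=\delta^2V(t_k)+O(\delta^3)$.

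Define $F_k=L_k^\top V(kd\,l+L_k\Pi_lv)^{-1}$, where $v$ belongs to the known center $\breve q$ of the ball. Then
$$\hat u=\Big(\sum_{k\le K}F_kL_k\Big)^{-1}\sum_{k\le K}F_k(z_k-kd\,l)$$
is unbiased for $u$. The screw with coordinates $(\theta,l,d,\hat u)$ has error $|\hat u-u|$.

The $z_k$ are independent. As $\delta\to0$ and then $r\to0$, continuity shows that $\delta^{-2}\mathbb E|\hat u-u|^2$ tends, uniformly on $\mathbb B_r$, to the trace of the inverse of the $K$th partial sum of $J(v)$. Letting $K\to\infty$ completes the proof. □

For an axis through the origin, the series can be summed.

**Corollary 4.4.** *In Theorem 4.3, let $v=0$ and $\eta=\tau/(\sigma|h|)$. Then*
$$\frac1{J_1}+\frac1{J_2}=\frac4\pi\,\sigma\tau|h|\sin^2\varphi\,\Big[\coth(\eta\varphi)+\coth\big(\eta(\pi-\varphi)\big)\Big].$$

*Proof.* Here $J_1=J_2=(\sigma h\sin\varphi)^{-2}\sum_{k\ge1}\sin^2(k\varphi)/(k^2+\eta^2)$. We use the Fourier series
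$$\sum_{k\ge1}\frac{\cos kz}{k^2+\eta^2}=\frac{\pi\cosh(\eta(\pi-z))}{2\eta\sinh(\eta\pi)}-\frac1{2\eta^2},\qquad 0\le z\le2\pi,$$
at $z=0$ and $z=2\varphi$. It gives
$$\sum_{k\ge1}\frac{\sin^2k\varphi}{k^2+\eta^2}=\frac{\pi\sinh(\eta\varphi)\sinh(\eta(\pi-\varphi))}{2\eta\sinh(\eta\pi)},$$
and the addition formula for $\sinh$ finishes the proof. □

## 5 A Minimax Optimal Algorithm

We now allow any sample size, and any of the noise levels may be zero. Let
$$\Theta_H=\{\breve q\in\Omega:\ |h|\le H,\ |v|\le\sin\varphi\}.$$

Section 4 suggests that only the early observations are useful for locating the axis, whereas all observations are useful for the rotation. Algorithm 1 therefore estimates the powers $q^k$ from late observations. It then applies the identity $t_1=R_q^{-k}(t_{k+1}-t_k)$ to early ones. It takes the noise levels and $H$ as input.

---

**Algorithm 1** Estimation of a screw motion.

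1. If $m\le2$, return $\breve p_1$. If $\alpha>\beta$, exchange $\alpha$ and $\beta$, run the algorithm on the conjugated data, and return the conjugate of its output.
2. Set $M=\lfloor m/3\rfloor$ and $K=\min\{M,\lceil(\sigma+\tau)/(\sigma H)\rceil\}$, with $K=M$ if $\sigma H=0$.
3. Set $\hat q_0=1$. For $1\le k\le K$, let $\hat q_k$ be the normalization of $\sum_{j=M+1}^{2M}\bar p_jp_{j+k}$, or $1$ if this sum vanishes.
4. With $y_0=0$ and $y_k=p_k'\bar p_k$, compute
$$\hat t=\frac1{\lambda_\alpha K}\sum_{k=0}^{K-1}R_{\hat q_k}^\top(y_{k+1}-y_k).$$
5. Return the unit dual quaternion $(1+\epsilon\hat t\,)\hat q_1$.

---

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that, for all $\alpha,\beta\in[0,1/2]$, $\tau,H\in[0,1]$ and $1\le m\le\infty$,*
$$c\,\mathcal E\le\mathcal R_m(\Theta_H)\le C\,\mathcal E,\qquad \mathcal E=\frac{\alpha^2+\beta^2+\tau^2}m+\sigma(\sigma+\tau)H .$$
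*For finite $m$, Algorithm 1 attains the upper bound.*

*Proof. Lower bound.* We use Le Cam's two-point method [16]. If two parameters are at distance $\Delta$, the minimax risk is at least $\Delta^2(1-\mathrm{TV})/4$, where $\mathrm{TV}$ is the total variation distance of their data laws. By Pinsker's inequality, the risk is at least $\Delta^2/8$ if the divergence is at most $1/2$.

We give one pair for each part of $\mathcal E$, omitting the parts that vanish. All pairs have $\varphi=\pi/2$, so that $s_k^2\in\{0,1\}$.

First, take $h=0$, $v=0$ and two directions with $|\tilde n-n|=\Delta=\max\{\alpha,\beta\}/(2\sqrt m)$. Then $t_k=0$ and $|\tilde q^k-q^k|\le\Delta$. We absorb the change of rotation into the noisier of $a_k$ and $b_k$. By Lemma 2.2, the total divergence is at most $2m\Delta^2/\max\{\alpha,\beta\}^2=1/2$.

Second, keep $n$ fixed, and take $h=0$, $v=0$ and $|\tilde v|=\Delta=\tau/\sqrt m$. By (4.1) with $g=1$, the total divergence is at most $1/2$.

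Third, keep $n$ fixed, and take $h=H$ and unit vectors $v,\tilde v$ at distance $\Delta$. Then $|\tilde t_k|=|t_k|$. By (4.1) with $g=1$ and by (4.2), the $k$th divergence is at most
$$\min\left\{\frac{\Delta^2}{2\tau^2},\ \frac{2\Delta^2}{\sigma^2(1+k^2H^2)}\right\}\le\frac{4\Delta^2}{\tau^2+\sigma^2+\sigma^2H^2k^2}.$$
Comparison with an integral bounds the sum over all $k\ge1$ by $2\pi\Delta^2/(\sigma H\sqrt{\sigma^2+\tau^2})$. So we may take $\Delta^2=\sigma H\sqrt{\sigma^2+\tau^2}/(4\pi)$.

The largest of the three values of $\Delta^2/8$ is at least $c\,\mathcal E$.

*Upper bound.* It suffices to treat finite $m$, since $\mathcal R_\infty\le\mathcal R_m$. For $m\le2$, the claim follows from (2.1) and Lemma 2.2.

Conjugation is an isometry that preserves $\Theta_H$. It turns (1.2) into the same model for the conjugate of $\breve q$, with noise $(\bar b_k,\bar a_k,-R_{p_k}^\top\xi_k)$. The last vector is again Gaussian and independent of $(a_k,b_k)$. So we may assume $\alpha\le\beta$, in which case $\sigma\le\alpha\le\sqrt2\sigma$.

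For fixed $k\ge1$, the products $\bar p_jp_{j+k}$ have mean $\rho^2q^k$ and variance at most $C\beta^2$. Each is independent of all but at most two of the others. Normalizing a vector at most doubles its distance to a given unit vector. Hence
$$\mathbb E|\hat q_k-q^k|^2\le C\beta^2/m,\qquad 0\le k\le K. \tag{5.1}$$

Put $e_0=0$ and $e_k=y_k/\lambda_\alpha-t_k$. The vectors $e_1,\dots,e_K$ are independent and centered. They are also independent of all the $\hat q_k$, because $K\le M$. On $\Theta_H$ we have $|t_k|^2\le1+k^2H^2$, and the choice of $K$ gives $\sigma KH\le2(\sigma+\tau)$. Thus
$$\mathbb E|e_k|^2\le C(\tau^2+\alpha^2|t_k|^2)\le C(\sigma+\tau)^2,\qquad k\le K .$$

By Lemma 2.1,
$$\hat t-t_1=\frac1K\sum_{k=0}^{K-1}R_q^{-k}(e_{k+1}-e_k)+\frac1K\sum_{k=0}^{K-1}(R_{\hat q_k}-R_q^k)^\top(R_q^kt_1+e_{k+1}-e_k).$$
The first average has second moment at most $C(\sigma+\tau)^2/K$. By the choice of $K$, this is at most $C\mathcal E$. In the second average, independence and (5.1) bound the $L^2$ norm of every summand by $C\beta/\sqrt m$. So $\mathbb E|\hat t-t_1|^2\le C\mathcal E$.

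The error of the output is at most $|\hat t-t_1|+(1+|t_1|)|\hat q_1-q|$, and (5.1) completes the proof. □

The theorem shows that a floor of order $\sigma^2H$ remains even when $\tau=0$. We close the section by applying the results to the screw tested in [11].

**Example 5.2.** Up to rounding, the true motion in [11, Section 5.2] has
$$\varphi=\pi/5,\qquad n=(2,2,1)^\top/3,\qquad h=1/6,\qquad |v|=0.471 .$$
It is proper and belongs to $\Theta_{1/6}$. Take $\alpha=0$, $\beta=0.035$ and any $\tau\le1$. By Theorem 3.2, the squared error of (1.1), divided by $m$, converges in law to approximately $1.96\times10^{-6}\chi_2^2$. This small coefficient is compatible with the good fit reported for $m=16$, but the error grows without bound as data are added. Algorithm 1 has mean squared error $O(1/m)$ on the same data. If also $\alpha>0$, no estimator has vanishing worst-case error on $\Theta_{1/6}$.

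## 6 Conclusion

We determined the limits of dual quaternion regression under the pose noise (1.2). For a proper screw with rotation noise, the least squares solution diverges at the rate $\sqrt m$, and deterministic weights do not restore consistency. On $\Theta_H$, the optimal mean squared error is of order $1/m$ when one frame is noisy. When both frames are noisy, it levels off at order $\sigma(\sigma+\tau)H$. These results assume independent isotropic noise and $\breve p_0=1$, and the upper bounds use known noise levels. The exact constant of the floor was obtained only in the small noise limit.
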